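# The Computational Cost of Teaching with Trusted Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson and Tomkins [JT92] proved that a computationally unbounded teacher can teach every exactly identifiable class with logarithmically many *trusted bits*. They asked whether a polynomial-time teacher suffices when the queries can be answered in polynomial time. We determine how much computation the teacher needs. For every polynomially evaluable class, an unbounded teacher can be replaced by a polynomial-time teacher with an NP oracle. Conversely, we give a class with polynomial-time oracles, identifiable with membership queries and two equivalence queries, for which teaching is NP-hard under randomized reductions. This holds even if $N-N^{\varepsilon}$ trusted bits are allowed for a representation of length $N$. The answer to the question is therefore no unless $NP=RP$, and for randomized teachers it is yes exactly when $NP=RP$. A second class gives the same negative answer to their question about distribution-free learning.

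## 1 INTRODUCTION

A teacher who knows the target concept has an obvious advantage over a learner who must discover it by asking questions. One therefore expects that whatever can be learned efficiently can also be taught efficiently. The teacher, however, has an extra duty: the student must be convinced that the lesson is complete. In the teaching dimension model of Goldman and Kearns [GK91] the examples have to exclude every other concept, and this can take exponentially many examples even for classes that are easy to learn.

Jackson and Tomkins [JT92] addressed this difficulty by letting the teacher send a logarithmic number of bits that the learner may trust. Given these bits, no choice of correctly labeled examples may lead the learner to a wrong concept. Their general result (Theorem 7 of [JT92]) is that every class exactly identifiable with membership and equivalence queries is teachable in this way, provided the teacher is computationally unbounded. They found polynomial-time teachers for several particular classes, such as finite automata and read-once formulas. Their main open question was whether such a teacher exists whenever the queries can be answered in polynomial time. They asked the same about PAC-learnable classes.

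Goldman and Mathias [GM96] proved a similar general theorem, again with an unbounded teacher, in a model where an adversary may add examples to the lesson but cannot remove any. Much of the later work concerns the number of examples that a cooperating teacher and learner need [ZLHZ11, KSZ19]. Finding a *shortest* teaching sequence can be NP-hard [GK91, Ser01], but this does not prevent a teacher from finding one of polynomial length. The closest negative result is Theorem 2 of [JT92]: DNF has no polynomial-time teacher with trusted information unless $NP\subset P/\text{poly}$. Its proof depends on the hardness of finding a counterexample, which is just what the two questions exclude. To our knowledge both have remained open.

We first strengthen the general theorem of [JT92]. If the concepts of a class can be evaluated in polynomial time and an unbounded teacher can teach the class with trusted information, then so can a polynomial-time teacher with an NP oracle (Theorem 1). The class need not be identifiable, and the original teacher need not be computable.

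Our main result is that the power of NP is also necessary, even when all queries are easy to answer. We construct a class that has polynomial-time oracles and is identifiable with membership queries and two equivalence queries. An unbounded teacher can teach it with two trusted bits. Unless $NP=RP$, a polynomial-time teacher cannot teach it with $N-N^{\varepsilon}$ trusted bits for any $\varepsilon>0$, where $N$ bits would be enough to send the whole representation (Theorem 6). A second class needs no membership queries, so it is PAC-learnable, and it requires nearly $N/4$ trusted bits (Theorem 9). Together these results show that the teacher of [JT92] can be made to run in randomized polynomial time if and only if $NP=RP$ (Theorem 10).

We also show that the number two is optimal, and we explain why the reductions are randomized.

## 2 PRELIMINARIES

We work over Boolean domains. A *representation class* $R$ is a set of binary strings. Each $r\in R$ has a dimension $n(r)\ge1$, computable in polynomial time and polynomially bounded in $|r|$, and represents a concept $c_r:\{0,1\}^{n(r)}\to\{0,1\}$. We write $R_n$ for the representations of dimension $n$. All algorithms are told $n$, and their hypotheses come from $R_n$. An *example* is an instance with a label. A *teaching sequence* $s$ is a list of examples, with repetitions allowed, and $|s|$ is its total length.

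We call $R$ *evaluable* if membership in $R$ and the value $c_r(x)$ can be computed in polynomial time. An evaluable class has a *polynomial-time minimally adequate teacher* (MAT) if some polynomial-time algorithm, given $r,h\in R_n$, either reports correctly that $c_r=c_h$ or returns an instance on which they differ.

A class is *exactly identifiable* if a deterministic algorithm with membership and equivalence queries outputs a representation of the target, whichever counterexamples it receives, in time polynomial in $n$ and the length of the shortest such representation [Ang88]. The final output is not counted as a query.

Boolean formulas $\varphi$ are written in a self-delimiting code. Throughout, $m\ge1$ is the number of variables of $\varphi$ and $\ell\ge m$ is the length of its code. We use the following published results.

- The field $GF(2^m)$ can be constructed in deterministic time polynomial in $m$ [Sho90]. The roots in this field of a nonzero polynomial can be listed in deterministic time polynomial in $m$ and the degree [Ber70].
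- There is a randomized polynomial-time map that takes unsatisfiable formulas to unsatisfiable formulas and, with probability $\Omega(1/m)$, takes a satisfiable formula to one with exactly one satisfying assignment [VV86].
- If a language over a one-letter alphabet is NP-hard under polynomial-time many-one reductions, then $P=NP$ [Ber78].

## 3 BOUNDING THE TEACHER

We restate the model so that the number of trusted bits and the resources of the teacher can vary, and then prove the upper bound.

### 3.1 TEACHERS AND SAFE STRINGS

A *learner* $L$ is a deterministic algorithm that receives a trusted string $b$ and a teaching sequence $s$. In time polynomial in $n+|b|+|s|$ it outputs either a member of $R_n$ or the refusal symbol $\bot$.

**Definition 1** *Fix a learner $L$. A string $b$ is* safe *for $r$ if, for every sequence $s$ consistent with $c_r$, the output $L(b,s)$ is $\bot$ or a representation of $c_r$. A pair $(b,s)$* succeeds *for $r$ if $b$ is safe for $r$, $s$ is consistent with $c_r$, and $L(b,s)\neq\bot$.*

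**Definition 2** *A* teacher for $R$ with $\beta$ trusted bits *is a map $T$ for which there are a learner $L$ and a polynomial $p$ such that, for every $r\in R$:*

1. *$T(r)$ is a pair $(b,s)$ with $|b|\le\beta(|r|)$ and $|s|\le p(|r|)$.*
2. *This pair succeeds for $r$.*

*A* randomized *teacher need only meet the second condition with probability at least $2/3$.*

Teaching *with trusted information* means that $\beta(N)=O(\log N)$. For deterministic polynomial-time $T$ this is Definition 2 of [JT92], with safety expressing the condition on adversarial teachers. A bound such as $\beta(N)=N-N^{\varepsilon}$ is imposed only for large $N$.

The teacher in Theorem 7 of [JT92] uses as its trusted string the largest number of counterexamples that the identification algorithm can receive on the target. Its teaching sequence is the transcript of a run attaining that number. Thus $k$ equivalence queries lead to $\lceil\log_2(k+1)\rceil$ trusted bits.

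A teaching sequence can also carry an *untrusted* string, spelled out by an initial run of examples on the instances $0^n$ and $1^n$. We use this for parsing, bookkeeping and padding. The learner must remain safe whatever this string says.

### 3.2 TEACHING WITH AN NP ORACLE

The trusted string of an unbounded teacher may be impossible to compute. There are, however, only polynomially many candidates for it, and an NP oracle can tell which of them could mislead the learner. We let the new trusted string say *how many* these are. This is an application of the census technique of complexity theory [Mah82].

**Theorem 1** *Let $R$ be evaluable and teachable with trusted information by an unbounded teacher. Then $R$ is teachable with trusted information by a deterministic polynomial-time teacher with an NP oracle. In particular, this holds for every evaluable class that is exactly identifiable.*

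**Proof:** Let $T,L,\beta,p$ be as in Definition 2. We may take $\beta(N)=a\lceil\log_2(N+2)\rceil$ for an integer $a$. Fix $r\in R_n$ of length $N$, and let $B$ be the set of strings of length at most $\beta(N)$. The size of $B$ is polynomial in $N$.

A *refutation* of $b\in B$ consists of a sequence $s$ with $|s|\le p(N)$ and an example $e$, such that $L(b,s)$ is a representation whose concept disagrees with $e$. This can be checked without knowing $r$. Call $b$ *refutable* if it has a refutation in which $s$ and $e$ are consistent with $c_r$. Let $j$ be the number of refutable strings. The new trusted string is $(N,j)$, which has length $O(\log N)$.

The new learner parses its teaching sequence as a list
$$(b_1,s_1,e_1),\ \ldots,\ (b_j,s_j,e_j),\ (b_0,s_0),$$
where the $b_i$ are untrusted. It checks that $b_0,\ldots,b_j$ are distinct members of $B$, that $(s_i,e_i)$ is a refutation of $b_i$ for each $i\ge1$, and that $|s_0|\le p(N)$. If all checks pass it outputs $L(b_0,s_0)$, and otherwise it outputs $\bot$.

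Suppose the checks pass on a sequence consistent with $c_r$. Then $b_1,\ldots,b_j$ are all the refutable strings, so $b_0$ is not refutable. If $L(b_0,s_0)$ represented a concept other than $c_r$, then $s_0$ and an example of $c_r$ on which they differ would refute $b_0$. Hence $(N,j)$ is safe for $r$.

Since $R$ is evaluable, refutability is an NP predicate of $(r,b)$. The new teacher uses its oracle to find the refutable strings and, by prefix search, a refutation of each that is consistent with $c_r$. In the same way it searches the remaining strings for some $b_0$ having a consistent $s_0$ with $|s_0|\le p(N)$ and $L(b_0,s_0)\ne\bot$. One such pair is $T(r)$, because a safe string is not refutable. The resulting list passes all the checks.

The last assertion follows from Theorem 7 of [JT92]. □

Removing the oracle for all such classes is equivalent to $P=NP$. The proof also weakens the assumption in Theorem 2 of [JT92] from $NP\not\subset P/\text{poly}$ to $P\ne NP$.

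**Corollary 2** *Every evaluable, exactly identifiable class has a deterministic polynomial-time teacher with trusted information if and only if $P=NP$.*

**Proof:** If $P=NP$, apply Theorem 1. Conversely, 3-DNF is evaluable and exactly identifiable [Ang88], so let $T$ be such a teacher for it. Write $T(r)=(b,s)$. Let $g(r)$ be the empty string if $s$ contains a negative example, and otherwise a nonempty unary code for $(n(r),b)$. Since $|b|=O(\log|r|)$, the map $g$ is computable in polynomial time.

Suppose $r$ is a tautology and $g(r')=g(r)$. Then $r'$ has the same dimension, and $T(r')=(b,s')$ with all examples positive. So $s'$ is consistent with $c_r$, and $L(b,s')$ represents both $c_r$ and $c_{r'}$. Hence $r'$ is a tautology. It follows that $g$ reduces the NP-complete set of falsifiable 3-DNFs to its image, a unary language. By [Ber78], $P=NP$. □

## 4 EXACT IDENTIFICATION WITHOUT EFFICIENT TEACHING

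The hardness in Corollary 2 comes from the equivalence problem for 3-DNF. With a polynomial-time MAT we need another source. We will give each concept many rivals, each easy to distinguish from it once named, but hard to find. The next lemma shows that trusted bits can seldom dispose of all the rivals. It does not use the time bound on the learner.

A set of vertices in a directed graph is *independent* if no edge has both ends in the set.

**Lemma 3** *Fix a learner $L$ and a number $\beta\ge0$. Consider a directed graph on a finite subset of $R_n$ in which the two ends of each edge represent different concepts, and every independent set has size at most $\alpha$. All but at most $2^{\beta+1}\alpha$ vertices $u$ have the following property. Whenever $(b,s)$ succeeds for $u$ and $|b|\le\beta$, there is an edge $u\to v$ such that $s$ contains an instance on which $c_u$ and $c_v$ differ.*

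**Proof:** Let $I_b$ be the set of vertices $u$ such that $b$ is safe for $u$ but not for any $v$ with $u\to v$. This set is independent. So the union of the $I_b$ over $|b|\le\beta$ has size at most $2^{\beta+1}\alpha$.

Let $u$ lie outside the union, and let $(b,s)$ succeed for $u$ with $|b|\le\beta$. Then $b$ is also safe for some $v$ with $u\to v$. Since $L(b,s)$ represents $c_u\ne c_v$, the sequence $s$ is not consistent with $c_v$. It is consistent with $c_u$, which gives the claim. □

### 4.1 IDENTIFICATION WITH TWO EQUIVALENCE QUERIES

Fix a formula $\varphi$ and an integer $k\ge1$. Identify the assignments to $\varphi$ with the elements of $F=GF(2^m)$, and the strings of $km$ bits with the polynomials over $F$ of degree less than $k$. Order these strings lexicographically. Write
$$u\to v\quad\text{if } u<v \text{ and } u(w)=v(w)\text{ for some } w\in F\text{ that satisfies }\varphi,$$
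and put $P_v=\{v\}\cup\{u:u\to v\}$. An ordered pair $(y,z)$ of distinct polynomials is a *key* for $v$ if $y\to z$, or if both $y$ and $z$ belong to $P_v$.

The concept $c_{\varphi,v}$ has two kinds of positive instances:

1. the *points* $(\varphi,u)$ with $u\in P_v$;
2. the *probes* $(\varphi,y,z,i)$ such that $(y,z)$ is a key for $v$ and the $i$th bit of $v$ is 1.

Its representation is $1\varphi v$, of length $N=1+\ell+km$. Points and probes are distinguished by a tag bit and padded with zeros to length $n=3N$. All other strings are negative. Note that $n$ and $\varphi$ determine $k$. The class $R^{\rm poly}$ consists of all these representations, together with $0^N$, for each $N\ge1$, which represents the empty concept of dimension $3N$.

Making a description of the target available at instances that are hard to find is a familiar device; see for example [Blu90]. Concepts indexed by formulas are used by Blanc, Koch, Strassle and Tan [BKST25] to relate $NP=RP$ to the sample complexity of efficient PAC learning. The particular feature of the present class is that two counterexamples hand the learner a key, while a teacher holding only the target may be unable to find one.

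**Lemma 4** *$R^{\rm poly}$ has a polynomial-time MAT and is exactly identifiable with membership queries and at most two equivalence queries.*

**Proof:** To decide whether $u\to v$ for $u<v$, list the roots of $u-v$ and test each in $\varphi$. Thus the class is evaluable.

For equivalence, note that $(\varphi,v)$ is positive for $c_{\varphi,v}$. It is negative for the empty concept, for every concept built from another formula, and for $c_{\varphi,u}$ with $u<v$. So two distinct representations in $R^{\rm poly}_n$ always differ on a point written in one of them.

For identification, first query the empty concept. If the answer is not "yes," the target is some $c_{\varphi,v}$ and we receive a positive instance. A positive probe contains a key for $v$. Otherwise we have a point $(\varphi,u)$ with $u\in P_v$, and we query $c_{\varphi,u}$. If this also fails, the counterexample yields a key for $v$, as follows.

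- A positive probe contains one.
- A positive point $(\varphi,y)$ has $y\in P_v\setminus P_u$. Then $y$ and $u$ are distinct members of $P_v$, so $(y,u)$ is a key.
- A negative point $(\varphi,y)$ has $y\in P_u\setminus P_v$. Then $y\ne u$, so $y\to u$ and $(y,u)$ is a key.
- A negative probe contains a key $(y,z)$ for $u$. If $y\to z$, this is also a key for $v$. Otherwise $y,z\in P_u$ and one of them, say $y$, differs from $u$. Then $y\to u$ and $(y,u)$ is a key.

With a key in hand, $km$ membership queries on probes give the bits of $v$. □

It follows that an unbounded teacher needs only two trusted bits for this class. We next show what a teaching sequence must reveal.

**Lemma 5** *Fix a learner. Suppose $\varphi$ has exactly one satisfying assignment $w$, and $0\le\beta\le N-2\ell-3$. For at least half of the strings $u\in\{0,1\}^{km}$ the following holds. Whenever $(b,s)$ succeeds for $1\varphi u$ and $|b|\le\beta$, a fixed polynomial-time algorithm computes $w$ from $\varphi$, $u$ and $s$.*

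**Proof:** Apply Lemma 3 to the graph $\to$ on the $2^{km}$ polynomials. Any two distinct polynomials that agree at $w$ are joined by an edge, so we may take $\alpha=2^m$. Since $m\le\ell$, we have $\beta\le km-m-2$. The number of exceptional vertices is therefore at most $2^{\beta+1+m}\le2^{km-1}$.

For any other $u$, the sequence $s$ contains an instance $x$ on which $c_{\varphi,u}$ and $c_{\varphi,v}$ differ, where $u\to v$. Because $w$ is the only satisfying assignment, all members of $P_u\cup P_v$ take the same value at $w$.

If $x$ is a point $(\varphi,y)$, then $y\in P_u\cup P_v$. Also $y\ne u$, since $u$ lies in both sets. So $w$ is a root of the nonzero polynomial $y-u$. If $x$ is a probe $(\varphi,y,z,i)$, then $(y,z)$ is a key for $u$ or for $v$. In either case $w$ is a root of the nonzero polynomial $y-z$.

The algorithm forms $y-u$ for every point in $s$ and $y-z$ for every probe in $s$. It lists the roots of those that are nonzero and tests each root in $\varphi$. □

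**Theorem 6** *Let $0<\varepsilon<1$. Given as an oracle any teacher for $R^{\rm poly}$ with $N-N^{\varepsilon}$ trusted bits, deterministic or randomized, satisfiability can be decided in randomized polynomial time with one-sided error. Hence, unless $NP=RP$, exact identification with a polynomial-time MAT does not imply polynomial-time teachability with trusted information.*

**Proof:** Apply the map of [VV86] to the input formula, obtaining $\varphi$. Choose $k$, polynomial in $\ell$, so that $N=1+\ell+km$ satisfies $N^\varepsilon\ge2\ell+3$ and is large enough for the bound on trusted bits to apply. Choose $u\in\{0,1\}^{km}$ uniformly, call the teacher on $1\varphi u$, and run the algorithm of Lemma 5. Accept if it finds a satisfying assignment.

The call is legal for every $\varphi$, and an unsatisfiable input is never accepted. If $\varphi$ has exactly one satisfying assignment, we accept with probability at least $\frac12\cdot\frac23$. A satisfiable input is therefore accepted with inverse polynomial probability, and repetition completes the proof. □

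### 4.2 IDENTIFICATION WITHOUT MEMBERSHIP QUERIES

The learner in Lemma 4 uses membership queries to read off the target. For the question about PAC learning we need a class that does without them. We arrange that any two positive instances determine the concept.

Fix $\varphi$ and an integer $d\ge m$. Let $K=GF(q)$ with $q=2^d$, and let $\pi:K\to\{0,1\}^m$ give the first $m$ coordinates in a fixed basis over $GF(2)$. For $v=(v_1,v_2)\in K^2$, let
$$\Lambda_v=\{u\in K^2: u_2+v_2=v_1(u_1+v_1)\}$$
be the line through $v$ of slope $v_1$. Define the *label* $\lambda(u,v)=\pi(v_1u_1^2)$. In this subsection we write
$$u\to v\quad\text{if } u\ne v,\ u\in\Lambda_v,\text{ and }\lambda(u,v)\text{ satisfies }\varphi,$$
and put $Q_v=\{v\}\cup\{u:u\to v\}\subseteq\Lambda_v$.

Distinct points $u,y$ with $u_1=y_1$ lie on no common $\Lambda_z$. If $u_1\ne y_1$, they lie on $\Lambda_z$ for exactly one $z=z(u,y)$, given by
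$$z_1=\frac{u_2+y_2}{u_1+y_1},\qquad z_2=u_2+z_1(u_1+z_1).$$
In particular, distinct $u,v$ cannot satisfy both $u\in\Lambda_v$ and $v\in\Lambda_u$.

Instances are strings of length $n=\ell+2d$. Once $\varphi$ is fixed, we identify $u\in K^2$ with the instance $\varphi u$. The class $R^{\rm line}$ has three kinds of representations:

1. $0^{n+2}$, for the empty concept of dimension $n$;
2. $01\varphi v$, for the concept whose positive instances are $Q_v$;
3. $10\varphi uy$, where $y\to u$, for the concept whose only positive instance is $u$.

In the third kind, $y$ certifies that the concept differs from $Q_u$. This keeps equivalence testing easy.

**Lemma 7** *$R^{\rm line}$ has a polynomial-time MAT and is exactly identifiable with at most three equivalence queries and no membership queries. Consequently it is PAC-learnable in polynomial time.*

**Proof:** The class is clearly evaluable. We claim that two inequivalent representations differ on one of the at most four points written in them. This is immediate if one concept is empty, if the formulas differ, or if both are of the third kind. For $u\ne v$, the sets $Q_u$ and $Q_v$ differ at $u$ or at $v$. Finally, $10\varphi uy$ differs from $Q_v$ at $v$ if $v\ne u$, and at $y$ if $v=u$. Testing these points answers an equivalence query.

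To identify the target, stop at any answer "yes" and otherwise proceed as follows. Query the empty concept, obtaining $\varphi$ and a positive point $u$. Next query $Q_u$. A positive counterexample is a second positive point. A negative counterexample $y$ satisfies $y\to u$, so we can query $10\varphi uy$, and any counterexample to that is a second positive point. With two distinct positive points $u,u'$, the target must be $Q_{z(u,u')}$.

PAC learnability follows by simulating equivalence queries with random examples [Ang88]. □

To apply Lemma 3 we bound the independent sets. The calculation is a character sum version of the spectral bound for incidences between points and lines (compare [Vin11]), with an added condition on the label.

**Lemma 8** *If $\varphi$ is satisfiable, every independent set $I\subseteq K^2$ has $|I|\le2^{m+2}q^{3/2}$.*

**Proof:** Let $w$ satisfy $\varphi$. Let $E$ be the number of pairs $(u,v)\in I^2$ with $u\in\Lambda_v$ and $\lambda(u,v)=w$. By independence every such pair has $u=v$, so $E\le|I|$.

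Let $\chi(t)=(-1)^{\mathrm{Tr}(t)}$, and choose $t_0$ with $\pi(t_0)=w$. Let $\Gamma$ be the set of $\gamma\in K$ such that $\chi(\gamma t)=1$ for all $t\in\ker\pi$. Then $|\Gamma|=2^m$, and
$$\mathbf 1[t=0]=\frac1q\sum_{\sigma\in K}\chi(\sigma t),\qquad \mathbf 1[\pi(t)=w]=\frac1{2^m}\sum_{\gamma\in\Gamma}\chi(\gamma(t+t_0)).$$
Put $A_\sigma(x)=\sum_{y:(x,y)\in I}\chi(\sigma y)$. Expanding both conditions, with $a=v_1$ and $x=u_1$, gives
$$E=\frac1{q2^m}\sum_{\gamma\in\Gamma}\sum_{\sigma\in K}\chi(\gamma t_0)\,S(\gamma,\sigma),$$
where
$$S(\gamma,\sigma)=\sum_{a\in K}A_\sigma(a)\chi(\sigma a^2)\sum_{x\in K}A_\sigma(x)\,\chi\big(a(\gamma x^2+\sigma x)\big).$$

We have $S(0,0)=|I|^2$. For $(\gamma,\sigma)\ne(0,0)$, the map $g(x)=\gamma x^2+\sigma x$ takes each value at most twice. Orthogonality of characters then gives
$$\sum_a\Big(\sum_xA_\sigma(x)\chi(ag(x))\Big)^2=q\sum_t\Big(\sum_{x:g(x)=t}A_\sigma(x)\Big)^2\le2q\sum_xA_\sigma(x)^2.$$
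By Cauchy–Schwarz, $|S(\gamma,\sigma)|\le\sqrt{2q}\sum_xA_\sigma(x)^2$. Orthogonality also gives $\sum_\sigma\sum_xA_\sigma(x)^2=q|I|$. Hence
$$|I|\ \ge\ E\ \ge\ \frac{|I|^2}{q2^m}-\sqrt{2q}\,|I|,$$
and so $|I|\le q2^m(1+\sqrt{2q})\le2^{m+2}q^{3/2}$. □

**Theorem 9** *Let $0<\varepsilon<1$. Given as an oracle any teacher for $R^{\rm line}$ with $N/4-N^\varepsilon$ trusted bits, deterministic or randomized, satisfiability can be decided in randomized polynomial time with one-sided error. Hence, unless $NP=RP$, a PAC-learnable class with a polynomial-time MAT need not be polynomial-time teachable with trusted information.*

**Proof:** Given $\varphi$, choose $d\ge m$, polynomial in $\ell$, so that $N=\ell+2d+2$ satisfies $N^\varepsilon\ge2\ell+5$ and is large enough for the bound $\beta=N/4-N^\varepsilon\ge0$ to apply. Choose $u\in K^2$ uniformly and call the teacher on $01\varphi u$. For each instance $\varphi y$ in the teaching sequence with $y_1\ne u_1$, compute $z=z(u,y)$. Accept if $\lambda(u,z)$ or $\lambda(y,z)$ satisfies $\varphi$ for one of these instances. An unsatisfiable formula is never accepted.

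Suppose $\varphi$ is satisfiable. By Lemma 8, the fraction of vertices that are exceptional in Lemma 3 is at most $2^{\beta+m+3-d/2}$. This is at most $1/2$, because
$$\beta+m+3-d/2=-N^\varepsilon+m+3+(\ell+2)/4\le-1.$$
So with probability at least $1/3$ the vertex $u$ is not exceptional and the teacher succeeds. The sequence then contains a point $y$ that lies in exactly one of $Q_u$ and $Q_v$, for some edge $u\to v$. Since $u$ lies in both sets, $y\ne u$, and hence $y_1\ne u_1$.

If $y\in Q_u$, then $z(u,y)=u$ and $\lambda(y,u)$ satisfies $\varphi$. If $y\in Q_v$, then $z(u,y)=v$ and $\lambda(u,v)$ satisfies $\varphi$. In both cases we accept. □

### 4.3 AN EQUIVALENCE

For randomized teachers the upper and lower bounds meet.

**Theorem 10** *The following statements are equivalent.*

1. *$NP=RP$.*
2. *Every evaluable class that an unbounded teacher can teach with trusted information has a randomized polynomial-time teacher with trusted information.*
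3. *Every exactly identifiable class with a polynomial-time MAT has a randomized polynomial-time teacher with trusted information.*
4. *For some $0<\varepsilon<1$, the class $R^{\rm poly}$ has a randomized polynomial-time teacher with $N-N^\varepsilon$ trusted bits.*
5. *For some $0<\varepsilon<1$, the class $R^{\rm line}$ has a randomized polynomial-time teacher with $N/4-N^\varepsilon$ trusted bits.*

**Proof:** If $NP=RP$, we can answer the oracle queries in Theorem 1 in randomized polynomial time, with total error probability at most $1/3$. Truncation enforces the length bounds on erroneous runs. So (1) implies (2). Theorem 7 of [JT92] shows that (2) implies (3). By Lemmas 4 and 7, (3) implies (4) and (5). By Theorems 6 and 9, each of these implies (1). □

## 5 DISCUSSION

There is little room to strengthen Theorem 6. First, two equivalence queries are the fewest possible.

**Fact 11** *A class with a polynomial-time MAT that is exactly identifiable with membership queries and at most one equivalence query has a deterministic polynomial-time teacher with one trusted bit.*

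**Proof:** The teacher runs the identification algorithm against the polynomial-time oracles. The trusted bit says whether a counterexample was returned. The teaching sequence lists the examples received, padded so that its length is at least the running time.

The learner repeats the run for at most $|s|$ steps. It takes membership answers from $s$, and answers the equivalence query with "yes" or with the next example, according to the trusted bit. It outputs $\bot$ if an example does not fit its query or if the run does not finish. Up to the equivalence query the run is determined by the target, so the trusted bit says correctly whether that hypothesis is wrong. Every completed simulation on consistent examples is thus a legal run, and its output is correct. □

Second, the saving $N^\varepsilon$ cannot be replaced by a logarithmic one.

**Fact 12** *For every integer $a\ge1$, every class with a polynomial-time MAT has a deterministic polynomial-time teacher with $N-a\lceil\log_2N\rceil$ trusted bits.*

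**Proof:** For large $N$, let $b$ be $r$ without its last $a\lceil\log_2N\rceil$ bits, so that $N\le2|b|$. For small $N$, let $b=r$. The *candidates* are the members of $R_n$ that extend $b$ by at most $a\lceil\log_2(2|b|+2)\rceil$ bits. There are polynomially many, and $r$ is one of them.

The teacher sends a counterexample against each candidate not equivalent to $r$. The learner outputs a consistent candidate if one exists and all consistent candidates are equivalent, and otherwise outputs $\bot$. This is safe, because $r$ itself is always a consistent candidate. □

Third, one might hope to weaken the assumption for deterministic teachers from $NP\ne RP$ to $P\ne NP$. A reduction that uses the teacher only as an oracle cannot do this unless $NP=coNP$. To state this precisely, let $R$ be exactly identifiable with a polynomial-time MAT. Let $T_0$ be the teacher given by [JT92], with learner $L_0$ and bounds $\beta(N)=a\lceil\log_2(N+2)\rceil$ and $p$. Oracle queries outside $R$ receive a fixed answer.

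**Fact 13** *Suppose a deterministic polynomial-time machine $M$ decides a language $A$ whenever its oracle is a deterministic teacher for $R$ with bounds $\beta+1$ and $p$. Then $A\in NP\cap coNP$.*

**Proof:** Consider finite tables of rows $(r,b,s)$ with distinct $r\in R$. Call a table *admissible* if it meets two conditions, both checkable in polynomial time:

- In each row, $|b|\le\beta(|r|)$, $|s|\le p(|r|)$, and $s$ is consistent with $c_r$.
- If rows $(r,b,s)$ and $(r',b,s')$ have the same $b$ and the same dimension, and $s'$ is consistent with $c_r$, then $c_r=c_{r'}$.

An admissible table extends to a teacher. On a tabulated $r$, output $(0b,s)$. On any other $r$, output $T_0(r)$ with 1 prefixed to its trusted string. The learner handles the prefix 1 by running $L_0$. On $(0b,s)$ it returns $r$ from a row $(r,b,s)$ of the right dimension, or $\bot$ if there is none. The second condition gives safety.

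So $M$ is correct on every run in which each query $r\in R$ is answered by $(0b,s)$ from an admissible table. Such a run exists, since finitely many values of $T_0$ always form an admissible table. A table of this kind certifies the answer of $M$, whether it accepts or rejects. □

The obstacle in our examples is the learner's need to know that it may stop. In the model of [GM96], where examples can be added but not removed, $R^{\rm poly}$ is very easy to teach. The teacher sends the one positive point $(\varphi,v)$, and the learner outputs the concept of the largest positive point it sees, or the empty concept if there is none. Under the requirement of [JT92], the learner must also exclude every $v'$ with $v\to v'$, since a dishonest teacher for $v'$ could send the same point. This added requirement is what makes teaching NP-hard.

## 6 CONCLUSIONS AND FURTHER RESEARCH

An NP oracle is enough to replace the unbounded teacher of Jackson and Tomkins on every evaluable class. Up to randomized reductions nothing weaker will do, even when queries are easy to answer and almost the whole representation may be sent as trusted information. Table 1 collects the consequences. In the corresponding table of [JT92], the entry comparing polynomial-time teaching with trusted information to identification with a polynomial-time MAT was "not subset of." Under the same assumption of one-way functions, which implies $NP\ne RP$, it becomes "incomparable."

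Table 1: When Every Class of a Given Kind Is Teachable with Trusted Information

| Kind of class | Deterministic poly-time teacher | Randomized poly-time teacher | Poly-time teacher with NP oracle |
|---|---|---|---|
| Poly-time MAT, identifiable with one equivalence query | always | always | always |
| Poly-time MAT, identifiable with two (or more) | if $P=NP$; only if $NP=RP$ | iff $NP=RP$ | always |
| Evaluable and exactly identifiable | iff $P=NP$ | iff $NP=RP$ | always |
| Evaluable and teachable by an unbounded teacher | iff $P=NP$ | iff $NP=RP$ | always |

One entry is not an equivalence, and Fact 13 limits the methods that could make it one. Our separating classes were built for the purpose, and it would be interesting to find a class of independent interest with the same behavior. We also do not know whether the constant $1/4$ in Theorem 9 can be raised to 1.
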